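# Sharp Thresholds for Selecting and Refining Simulators of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**—The generalized bisimulation metric (GBSM) has been proposed for deciding which of many simulators best matches a real environment. Estimating it takes an amount of real data that grows polynomially with the number $S$ of real states. We determine how much data the decision itself requires. For the on-policy GBSM with discount factor $\gamma$, suppose that a learner must choose, from logged transitions, a simulator whose distance to reality is at most $C$ times the best available distance, plus $\epsilon$. Up to logarithmic factors, the minimax sample complexity is $S^2/\epsilon^2$ for $C<3$, $S/\epsilon^2$ for $3\le C<\frac{3+\gamma}{1-\gamma}$, and $1/\epsilon^2$ for all larger $C$. In the last regime, it is independent of $S$ and logarithmic in the number of candidates. If the learner may build a new simulator, the same three regimes occur, with thresholds $2$ and $\frac{2}{1-\gamma}$. All four thresholds are exact for every $\gamma$ and are attained by explicit algorithms. We also prove sharp thresholds for controlled Markov decision processes with heterogeneous state and action spaces.

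**Index Terms**—Markov decision process (MDP), bisimulation metric, sim-to-real transfer, hypothesis selection, sample complexity.

## I. Introduction

Reinforcement learning (RL) agents are often trained in a simulator and deployed elsewhere, so one needs a measure of how faithful a simulator is. The bisimulation metric [2] and its lax [3] and on-policy [4] variants compare states by their long-term behavior. Tao *et al.* [1] developed the generalized bisimulation metric (GBSM), which compares states of different Markov decision processes (MDPs) and obeys an inter-MDP triangle inequality. They used it to rank hundreds of learned simulators of a wireless testbed, and they proposed using it to guide the refinement of simulators.

However, their ranking estimates every distance from an empirical model of the real system. The guarantee in [1, Theorem 9] asks for order $S^2$ samples per state-action pair, where $S$ is the number of real states. The estimator of Calo *et al.* [5] for Markov chains uses order $S^3$ transitions when both chains have $S$ states. A log of a large system may not even contain the same state twice.

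In density estimation, choosing among candidates is much easier than estimating distances to them. In total variation, a candidate within a factor $3$ of the best can be found with a sample size that does not depend on the domain [6]. This factor is optimal, and it becomes $2$ if the output need not be a candidate [7]–[9]. Recent algorithms appear in [10]–[12]. These results do not cover the GBSM, whose transport cost depends recursively on the unknown dynamics. Moreover, a simulator with its own state space need not define a distribution on real transitions. In RL, pairwise tests have been used to select transition models [13] and value functions [14]–[16], and optimal approximation factors have been studied for linear value estimation [17], [18]. None of these works gives guarantees in a bisimulation metric. Two questions therefore remain:

*Q1: How good a simulator can be chosen, or built, from an amount of data that does not grow with the real state space?*

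*Q2: How much more data does each stronger guarantee cost?*

Our contributions are as follows.

- For the on-policy GBSM, we determine the sample complexity of selection and of refinement at every approximation factor, up to logarithmic factors and constants depending on that factor and on $\gamma$ (Theorem 1).
- We answer Q1 exactly. The optimal factors are $\frac{3+\gamma}{1-\gamma}$ for selection and $\frac{2}{1-\gamma}$ for refinement (Theorems 2 and 3). Improving either by any amount requires a nearly linear number of transitions. A second jump, to a nearly quadratic number, occurs at $3$ and $2$, respectively (Theorem 4).
- For the full GBSM with actions, we show that $\frac{3+\gamma}{1-\gamma}$ remains the exact threshold for selection from episodes (Theorem 5). In the sampling model of [1], polylogarithmically many samples per pair achieve the factors $2$ and $3$, and no smaller ones (Theorem 6).

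## II. Preliminaries

All MDPs are finite, have rewards in $[0,1]$, and share a discount factor $\gamma\in(0,1)$. We put $H=1/(1-\gamma)$, so that $1+\gamma H=H$. For a distribution $p$ and a function $g$, we write $pg=\sum_s p(s)g(s)$.

*Wasserstein distance:* Let $W(p,q;u)$ be the least expected cost $u$ over couplings of $p$ and $q$. Kantorovich duality gives

$$W(p,q;u)=\max_g\ \{p\,g^u-q\,g\},\qquad g^u(s)=\min_x\{g(x)+u(s,x)\}.\tag{1}$$

The function $W$ is convex in $p$, and nondecreasing and concave in $u$. If $u$ is a pseudometric, then $W$ is the maximum of $(p-q)g$ over 1-Lipschitz $g$. We write $W_1$ for this distance on the real line.

*GBSM:* Let $r$ and $P$ denote the rewards and transitions of whichever MDP contains the state in question. The GBSM is the unique solution of

$$\begin{aligned}\delta((s,a),(x,a'))&=|r(s,a)-r(x,a')|+\gamma W(P_{s,a},P_{x,a'};d),\\ d(s,x)&=\max\Big\{\max_a\min_{a'}\delta,\ \max_{a'}\min_a\delta\Big\}.\end{aligned}\tag{2}$$

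We use the standard Hausdorff distance here; equation (6) of [1] prints its second term differently. The function $d$ takes values in $[0,H]$ and is a pseudometric on the states of any collection of MDPs [1, Theorems 3–5], [3].

Under a fixed policy, an MDP becomes a *chain*, that is, an MDP with one action. Then (2) is the on-policy GBSM of [1, Section V-A]:

$$d=Fd,\qquad (Fu)(s,x)=|r(s)-r(x)|+\gamma W(P_s,P_x;u).\tag{3}$$

Sections III–V concern chains, and Section VI restores the actions.

## III. Selection and Refinement of Simulators

The real chain has state space $\mathcal S$ and a stationary distribution $\mu$. The learner knows neither $P$ nor $\mu$. It sees $n$ independent transitions $(s_t,r(s_t),s_t')$, where $s_t\sim\mu$ and $s'_t\sim P_{s_t}$.

**Definition 1 (Simulator).** A simulator is a chain together with a map $f$ from $\mathcal S$ to the states of that chain. We denote it by $f$, and set

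$$\operatorname{dist}(f,f')=\sum_{s}\mu(s)\,d(f(s),f'(s)),\qquad D(f)=\sum_s\mu(s)\,d(s,f(s)).$$

The real chain with the identity map is itself a simulator, $\operatorname{dist}$ is a pseudometric, and $D(f)$ is the distance from $f$ to reality. In particular, $D(f)$ bounds the mean error of the simulator's value function [1].

The learner holds a *library* of known simulators $f_1,\dots,f_m$, with $m\ge2$, fixed before the data are drawn. Let $\mathcal X$ be the disjoint union of their state spaces. Let $f_*$ attain $D_*=\min_iD(f_i)$. We do not assume that any simulator is accurate.

**Definition 2 (Selector and refiner).** A selector returns a member of the library. A refiner returns any simulator. Either one *achieves* $(C,\epsilon)$ if, on every instance, its output $f$ satisfies

$$D(f)\le C\,D_*+\epsilon$$

with probability at least $3/4$. Let $n^\star$ be the least sample size for which this is possible over all instances with $|\mathcal S|\le S$ and $|\mathcal X|\le N$.

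**Theorem 1 (Sample complexity of selection and refinement).** *Fix $\gamma\in(0,1)$ and $C\ge1$, and define $\tau$ by the following table.*

| Selection | Refinement | $\tau$ |
|---|---|---|
| $C<3$ | $C<2$ | $2$ |
| $3\le C<\frac{3+\gamma}{1-\gamma}$ | $2\le C<\frac{2}{1-\gamma}$ | $1$ |
| $C\ge\frac{3+\gamma}{1-\gamma}$ | $C\ge\frac{2}{1-\gamma}$ | $0$ |

*There are $c,c'>0$, depending only on $\gamma$ and $C$, such that for $S\ge c'$, $N\ge2S$, and $0<\epsilon\le c/\ln^3S$,*

$$\frac{c\,S^\tau}{\epsilon^2\ln^5S}\ \le\ n^\star\ \le\ \frac{c'S^\tau\ln(N/\epsilon)}{\epsilon^2}.$$

*Proof.* The upper bounds are Theorem 2 and Corollaries 1 and 2. The lower bounds are Theorem 4. ∎

For $\tau=0$, the upper bounds below are stronger than displayed. They involve only $\ln m$, and neither $S$ nor $N$.

## IV. Algorithms and Upper Bounds

### A. Selection Without Revisiting States

Although $D(f_i)$ is expensive to estimate, the distance between two library states is known. We split the distance between two simulators into two observable parts, one charged to each.

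For $i\ne j$ and $s\in\mathcal S$, choose a 1-Lipschitz function $g^s_{ij}$ on $(\mathcal X,d)$ such that

$$(P_{f_i(s)}-P_{f_j(s)})\,g^s_{ij}=W(P_{f_i(s)},P_{f_j(s)};d),\qquad g^s_{ji}=-g^s_{ij}.$$

Define the residual

$$\rho_{ij}(s,s')=|r(s)-r(f_i(s))|+\gamma\big[P_{f_i(s)}g^s_{ij}-g^s_{ij}(f_i(s'))\big].\tag{4}$$

It can be computed from the library and one real transition. The selector returns an index $\hat\imath$ that minimizes

$$c_i=\max_{j\ne i}\frac1n\sum_{t=1}^n\rho_{ij}(s_t,s_t').$$

**Theorem 2 (Selection independent of the state space).** *If $n\ge32H^4\epsilon^{-2}\ln(2m^2/\alpha)$, then with probability at least $1-\alpha$,*

$$D(f_{\hat\imath})\le\frac{3+\gamma}{1-\gamma}D_*+\epsilon.$$

*Proof.* Add the two residuals of a pair. By (3) and the Lipschitz property,

$$\rho_{ij}(s,s')+\rho_{ji}(s,s')\ge d(f_i(s),f_j(s))-\gamma\,d(f_i(s'),f_j(s')).\tag{5}$$

Next, extend $g=g^s_{ij}$ to $\mathcal S$ by $g^d$. The extension is 1-Lipschitz on $\mathcal X\cup\mathcal S$. Hence $g(f_i(s'))\ge g(s')-d(s',f_i(s'))$ and $(P_{f_i(s)}-P_s)g\le W(P_s,P_{f_i(s)};d)$. Therefore

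$$\mathbb E[\rho_{ij}\mid s]\le d(s,f_i(s))+\gamma\,\mathbb E[d(s',f_i(s'))\mid s].\tag{6}$$

Both $s$ and $s'$ have law $\mu$, so (5) and (6) give

$$\mathbb E\rho_{ij}+\mathbb E\rho_{ji}\ge(1-\gamma)\operatorname{dist}(f_i,f_j),\qquad \mathbb E\rho_{ij}\le(1+\gamma)D(f_i).$$

Since $|\rho_{ij}|\le H$, Hoeffding's inequality shows that, with probability at least $1-\alpha$, all empirical means are within $\xi=\epsilon/(4H)$ of their expectations. On this event, if $f_{\hat\imath}\neq f_*$,

$$(1-\gamma)\operatorname{dist}(f_{\hat\imath},f_*)\le c_{\hat\imath}+c_*+2\xi\le2c_*+2\xi\le2(1+\gamma)D_*+4\xi.$$

Finally, $D(f_{\hat\imath})\le D_*+\operatorname{dist}(f_{\hat\imath},f_*)$. ∎

### B. Refinement by Barycenters

Following an idea of Bousquet *et al.* [7], we seek a model whose distance to every candidate is controlled by the distance from reality to that candidate. Our algorithm uses Blackwell's approachability condition [19] with the product-form weights of [20]. Zou [10] combines weighted medians with multiplicative weights for total variation. Here the medians are replaced by transport barycenters, whose costs must be learned at the same time.

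**Lemma 1 (Barycenter with potentials).** *Let $u:\mathcal S\times\mathcal X\to[0,H]$, and let $q_j$ be finitely many distributions on $\mathcal X$ with weights $h_j>0$. There are a distribution $\tilde p$ on $\mathcal S$ and functions $\psi_j:\mathcal S\to\mathbb R$ such that:*

1. *$\max\psi_j-\min\psi_j\le H$;*
2. *$p\psi_j\le W(p,q_j;u)$ for every $p$, with equality at $\tilde p$;*
3. *$\sum_jh_j(\tilde p\psi_j-\psi_j(s))\le0$ for every $s$.*

*Proof.* Let $\Psi_j$ consist of the functions $\psi:\mathcal S\to[-H,2H]$ that satisfy item 1 and the inequalities in item 2. This set is compact and convex. For any $p$, take $g$ optimal in (1). Then $\psi=g^u-q_jg$ has range of length at most $H$ and satisfies $p\psi=W(p,q_j;u)\in[0,H]$. Thus $\psi\in\Psi_j$, and $W(p,q_j;u)=\max_{\psi\in\Psi_j}p\psi$.

By the minimax theorem, $\sum_jh_j\,p\psi_j$ has a saddle point, minimizing in $p$ and maximizing in $(\psi_j)$. Optimality of $(\psi_j)$ gives the equality in item 2. Optimality of $\tilde p$ against point masses gives item 3. ∎

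These objects are obtained from the barycenter linear program and its dual.

A *test* is a map $\phi$ from a subset $\mathcal S_\phi\subseteq\mathcal S$ to $\mathcal X$. We use two families $\Phi$ of tests, each with associated constants $B$ and $\kappa$.

- The *global* family is $\{f_1,\dots,f_m\}$. Here $B=1$ and $\kappa=\frac{1+\gamma}{1-\gamma}$.
- The *local* family consists of all $|\mathcal S||\mathcal X|$ maps defined at a single state. Here $B=|\mathcal S|$ and $\kappa=1$.

**Algorithm 1: Refining a library of simulators**

Set $T=\lceil H\ln(3H/\epsilon)\rceil$ and $\lambda=\epsilon/(6H^3)$. Initialize $w(k,\phi)=1$ for $1\le k\le T$ and $\phi\in\Phi$. For $t=1,\dots,n$, perform two stages.

1. *Build a layered chain.* Its states are $(t,k,s)$, and we write $u_{t,k}(s,x)=d((t,k,s),x)$. The states with $k=0$ are absorbing and have reward $0$. For $k=1,\dots,T$ and each $s\in\mathcal S$:
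   - Put $h_x=\sum_{\phi:\phi(s)=x}w(k,\phi)$.
   - Let $\tilde r\in[0,1]$ minimize $\sum_xh_x|\tilde r-r(x)|$.
   - Apply Lemma 1 to the cost $u_{t,k-1}$ and the distributions $P_x$ with $h_x>0$, obtaining $\tilde p$ and $(\psi_x)$.
   - Give $(t,k,s)$ the reward $\tilde r$, and let it move to $(t,k-1,s')$ with probability $\tilde p(s')$.

2. *Read the $t$-th transition.* For each $k$ and each $\phi$ with $s_t\in\mathcal S_\phi$, put $x=\phi(s_t)$. Using the objects built at $(t,k,s_t)$, set
$$G_t(k,\phi)=|\tilde r-r(x)|-|r(s_t)-r(x)|+\gamma\big(\tilde p\psi_x-\psi_x(s_t')\big).$$
   For the other tests, set $G_t(k,\phi)=0$. Multiply $w(k,\phi)$ by $1+\lambda G_t(k,\phi)$.

*Output.* Take the union of the $n$ layered chains. For each $s$, add a state $\tilde f(s)$ whose reward and transition law are the averages over $t$ of those of $(t,T,s)$.

**Theorem 3 (Simultaneous refinement).** *Let $\epsilon\in(0,1]$, and use either family of tests. If*

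$$n\ge18\,BH^4\epsilon^{-2}\ln(T|\Phi|^2/\alpha),$$

*then with probability at least $1-\alpha$,*

$$\operatorname{dist}(\tilde f,f_i)\le\kappa\,D(f_i)+\epsilon\qquad\text{for all }i.$$

*Proof Sketch.* The barycenter conditions keep the total weight from growing, so no test has a large average gain. Concavity of $W$ in its cost converts this into an approximate form of (3) for the averaged costs. Stationarity then allows us to sum the errors over the layers. The full proof is in Appendix A. ∎

**Corollary 1 (Refinement factors).** *Under the conditions of Theorem 3, the global family gives $D(\tilde f)\le\frac{2}{1-\gamma}D_*+\epsilon$, and the local family gives $D(\tilde f)\le2D_*+\epsilon$.*

*Proof.* Use $D(\tilde f)\le D_*+\operatorname{dist}(\tilde f,f_*)$. ∎

### C. The Remaining Upper Bounds

**Corollary 2 (Projection onto the library).** *A selector achieves $(3,\epsilon)$ with $O(|\mathcal S|H^4\epsilon^{-2}\ln(|\mathcal S||\mathcal X|H/\epsilon))$ transitions. Both a selector and a refiner achieve $(1,\epsilon)$ with $O((|\mathcal S|^2+\ln m)H^4\epsilon^{-2})$ transitions.*

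*Proof.* Suppose that a known simulator $f$ satisfies $\operatorname{dist}(f,f_*)\le D_*+\epsilon$. From $O(H^2\epsilon^{-2}\ln m)$ fresh states, we can estimate every $\operatorname{dist}(f,f_i)$ within $\epsilon$ with probability $7/8$. The candidate with the smallest estimate then satisfies

$$D(f_{\hat\imath})\le D(f)+D_*+3\epsilon.\tag{7}$$

Taking $f=\tilde f$ for the local family, with $\alpha=1/8$, and rescaling $\epsilon$ proves the first claim.

The second claim is the usual plug-in argument. Let $f$ be the empirical chain, defined arbitrarily at unvisited states, and let $e(s)=d(s,f(s))$. Let $n_s$ be the number of transitions from $s$. Put $\eta_s=\mathrm{TV}(P_s,\hat P_s)$ if $n_s>0$, and $\eta_s=1$ otherwise. The coupling that leaves common mass in place gives $e(s)\le\gamma P_se+H\eta_s$. Hence $D(f)\le H^2\sum_s\mu(s)\eta_s$. Moreover,

$$\mathbb E\eta_s\le\mathbb E\sqrt{|\mathcal S|/(n_s+1)}\le\sqrt{|\mathcal S|/(n\mu(s))},$$

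so $\mathbb ED(f)\le H^2|\mathcal S|/\sqrt n$. Markov's inequality and (7) finish the proof. ∎

## V. Matching Lower Bounds

**Theorem 4 (Converse).** *Fix $\gamma$ and $C$. There is $c>0$ such that the following hold for all sufficiently large $S$ and all $\epsilon\le c/\ln^3S$. Each holds for a library of two simulators with at most $S$ states each.*

1. *A selector with $C<\frac{3+\gamma}{1-\gamma}$, or a refiner with $C<\frac2{1-\gamma}$, needs $n\ge cS/(\epsilon^2\ln S)$.*
2. *A selector with $C<3$, or a refiner with $C<2$, needs $n\ge cS^2/(\epsilon^2\ln^5S)$.*
3. *Every selector or refiner needs $n\ge c/\epsilon^2$.*

*Proof Sketch.* We construct two indistinguishable families of real chains. Each family lies within about $D_0$ of its own simulator, and the families are about $\Gamma D_0$ apart. This rules out refinement below $\Gamma/2$ and selection below $\Gamma-1$.

For part 1, each real state carries a hidden bias for the next reward. A simulator that has the right *distribution* of biases, but does not know which state has which bias, pays for this only once. From the next step on, optimal transport matches the states correctly. Chains with different distributions of biases instead differ at every step.

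Two distributions can share many moments while being almost four times as far apart as the mean deviation of either from its median. This gives $\Gamma=4H$, and $4H-1=\frac{3+\gamma}{1-\gamma}$. For part 2, we hide one variable in each of order $S^2$ transition probabilities and obtain $\Gamma=4$. The full proof is in Appendices B and C. ∎

## VI. Extensions to Controlled MDPs

We now use the full GBSM (2). The distribution $\mu$ in Definition 1 need no longer be stationary.

### A. Selection From Episodes

The learner starts episodes from $\mu$ and chooses its actions, but cannot reset the system to a chosen state. Each observed state counts as one sample.

Besides $f_i$, simulator $i$ supplies an action correspondence $\mathcal R_i(s)$ at each real state. This is a set of pairs of a real action and a simulator action, in which every action on either side occurs. Define

$$e_i(s)=\max_{(a,a')\in\mathcal R_i(s)}\delta((s,a),(f_i(s),a')),\qquad \bar D_i=\sup_{\pi,t}\ \mathbb E^\pi e_i(s_t).$$

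We have $e_i(s)\ge d(s,f_i(s))$, with equality for the best correspondence. Also, $\bar D_i\le\max_se_i(s)$, which is the two-sided form of the alignment term in [1, Theorem 6].

**Theorem 5 (Threshold for controlled MDPs).** *Let $\epsilon\in(0,1]$. With $O(m^2H^5\epsilon^{-2}\ln(2H/\epsilon)\ln(m/\alpha))$ samples, one can select $\hat\imath$ such that, with probability at least $1-\alpha$,*

$$D(f_{\hat\imath})\le\frac{3+\gamma}{1-\gamma}\min_i\bar D_i+\epsilon.$$

*For $S$ and $\epsilon$ as in Theorem 4, any smaller factor requires $\Omega(S/(\epsilon^2\ln S))$ samples.*

*Proof Sketch.* For each pair of simulators, we play the real action on which they disagree most and accumulate the discounted residuals (4). The full proof is in Appendix D. ∎

The upper bound depends on neither the number of states nor the number of actions. The output is judged at the initial distribution, whereas $\bar D_i$ also accounts for later states. The two criteria coincide for stationary chains.

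### B. Sampling Every State-Action Pair

As in [1, Theorem 9], suppose that the rewards are known and that $K$ next states are drawn from each real pair $(s,a)\in\mathcal S\times\mathcal A$. Let $N'$ be the number of state-action pairs in the library.

**Theorem 6 (Refinement from few samples per pair).** *Let $\epsilon\in(0,1]$, $T=\lceil H\ln(2H/\epsilon)\rceil$, and*

$$K\ge T\big\lceil32H^4\epsilon^{-2}\ln(T|\mathcal S||\mathcal A|N'^2/\alpha)\big\rceil.$$

*Without using any state or action maps, one can build a simulator $\tilde f$ such that, with probability at least $1-\alpha$,*

$$d(\tilde f(s),x)\le d(s,x)+\epsilon\qquad\text{for all }s\in\mathcal S,\ x\in\mathcal X.\tag{8}$$

*For any given $\mu$, this yields a refiner achieving $(2,\epsilon)$ and a selector achieving $(3,2\epsilon)$. For $S$ and $\epsilon$ as in Theorem 4, any smaller factor requires $K=\Omega(S/(\epsilon^2\ln^5S))$.*

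*Proof Sketch.* We run the barycenter procedure separately for each pair and each layer, using fresh samples. The full proof is in Appendix D. ∎

By (8), the library state nearest to $\tilde f(s)$ is within $3\min_xd(s,x)+2\epsilon$ of $s$. This gives an approximation to the optimal state mapping of [1, Corollary 2].

## VII. Conclusion

The data needed to choose or build a simulator under the on-policy GBSM fall into three regimes, separated by exact approximation factors. The dependence on the real state space disappears precisely at $\frac{3+\gamma}{1-\gamma}$ for selection and at $\frac2{1-\gamma}$ for refinement. Three questions remain open.

- *Horizon dependence:* The thresholds are exact in $\gamma$, but we have not shown that the powers of $H$ in the sample sizes are optimal.
- *Compact refinement:* Algorithm 1 enumerates $\mathcal S$ and returns a large chain. The best factor for outputs of bounded size is not determined here.
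- *Refinement from episodes:* We do not know whether $\frac2{1-\gamma}$ is attainable for controlled MDPs with a sample size independent of the state space.

## Appendix A: Proof of Theorem 3

Write $\mathbb E_t$ for expectation conditional on the data before round $t$.

**Lemma 2 (Bounded weights).** *Let $\Phi$ be finite, $w_1(\phi)=1$, and $w_{t+1}(\phi)=w_t(\phi)(1+\lambda G_t(\phi))$, where $G_t$ is revealed in round $t$. Suppose that $|\lambda G_t|\le1/2$, that $\sum_\phi w_t(\phi)G_t(\phi)\le0$, and that $\mathbb E_tG_t(\phi)^2\le V_\phi$ for constants $V_\phi$. With probability at least $1-\alpha$, every $\phi$ satisfies*

$$\frac1n\sum_t\mathbb E_tG_t(\phi)\le\frac{\ln(|\Phi|^2/\alpha)}{\lambda n}+2\lambda V_\phi.$$

*Proof.* The weights are positive and their sum does not increase, so $w_{n+1}(\phi)\le|\Phi|$. For $|y|\le1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. Thus

$$\mathbb E_t(1+\lambda G_t(\phi))^{-1}\le\exp\big(-\lambda\mathbb E_tG_t(\phi)+2\lambda^2V_\phi\big).$$

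It follows that $w_{n+1}(\phi)^{-1}\exp(\lambda\sum_t\mathbb E_tG_t(\phi)-2n\lambda^2V_\phi)$ has expectation at most $1$. Apply Markov's inequality and a union bound over $\phi$. ∎

We check the hypotheses in a fixed layer $k$ of Algorithm 1. Item 1 of Lemma 1 gives $|G_t|\le1+\gamma H=H$. Hence $|\lambda G_t|\le1/6$, and we may take $V_\phi=H^2\mu(\mathcal S_\phi)$. The choice of $\tilde r$ and item 3 give $\sum_\phi w(k,\phi)G_t(k,\phi)\le0$.

The chain of round $t$ is built before the $t$-th transition is read. Therefore item 2 gives

$$\mathbb E_tG_t(k,\phi)\ge\sum_{s\in\mathcal S_\phi}\mu(s)\,(u_{t,k}-Fu_{t,k-1})(s,\phi(s)),$$

where $F$ is the operator (3) between the real chain and the library.

Let $\bar u_k=\frac1n\sum_tu_{t,k}$ and $\Lambda=\ln(T|\Phi|^2/\alpha)$. Concavity gives $\frac1n\sum_tFu_{t,k-1}\le F\bar u_{k-1}$. Apply Lemma 2 in each layer with failure probability $\alpha/T$. With probability at least $1-\alpha$, for all $k$ and $\phi$,

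$$\sum_{s\in\mathcal S_\phi}\mu(s)\,(\bar u_k-F\bar u_{k-1})(s,\phi(s))\le\frac{\Lambda}{\lambda n}+2\lambda H^2\mu(\mathcal S_\phi).\tag{9}$$

Put $\xi=B\Lambda/(\lambda n)+2\lambda H^2$. Our parameters ensure that $H\xi+\gamma^TH\le\epsilon$. By convexity of the absolute value and of $W$, the output satisfies

$$d(\tilde f(s),x)\le\bar u_T(s,x).\tag{10}$$

*Global family.* Fix $i$, and let $a_k=\sum_s\mu(s)\bar u_k(s,f_i(s))$. Each $u_{t,k-1}(s',\cdot)$ is the GBSM from a state of some chain. The triangle inequality thus gives

$$\bar u_{k-1}(s',x')\le\bar u_{k-1}(s',f_i(s'))+d(f_i(s'),s')+d(s',x').$$

Integrate this against a coupling of $P_s$ and $P_{f_i(s)}$ that is optimal for $d$, and then against $\mu$. By stationarity,

$$\sum_s\mu(s)(F\bar u_{k-1})(s,f_i(s))\le(1+\gamma)D(f_i)+\gamma a_{k-1}.$$

Together with (9), this yields $a_k\le\xi+(1+\gamma)D(f_i)+\gamma a_{k-1}$. Since $a_0\le H$, we obtain $a_T\le(1+\gamma)HD(f_i)+\epsilon$. Now apply (10).

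*Local family.* Let $e_k(s)=\max_x(\bar u_k-d)(s,x)$. An optimal coupling for $d$ shows that

$$(F\bar u_{k-1})(s,x)\le d(s,x)+\gamma P_se_{k-1}.$$

For each $s$, apply (9) to the test sending $s$ to a maximizer in the definition of $e_k(s)$. Summing over $s$ gives $\mu e_k\le\xi+\gamma\,\mu e_{k-1}$. Since $e_0\le H$, we get $\mu e_T\le\epsilon$. By (10), $\operatorname{dist}(\tilde f,f_i)\le D(f_i)+\epsilon$ for every $i$. ∎

## Appendix B: Indistinguishable Hidden Variables

We use the moment-matching method, as in [21], [22], and paired perturbations, as in [23]. Exact thresholds require a prior with sharp constants, which we now construct.

Let $\chi(y)=-y$ for $|y|\le1$, and $\chi(y)=y-2\operatorname{sgn}y$ otherwise. This function is odd and 1-Lipschitz, and $|\chi(y)|\le|y|$.

**Lemma 3 (Extremal prior).** *Let $b\ge2$ and $L\ge1$ be integers, and let $R=4Lb^2$. There is a distribution $\nu$ on $[-R,R]$ with at most $L+3$ atoms, one of them at $-1$, whose odd moments of order at most $L$ vanish, and which satisfies*

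$$\int|y+1|\,d\nu\le1+\frac3b,\qquad\int\chi\,d\nu\ge2-\frac7b.$$

*Proof.* Let $w$ be an even polynomial of degree less than $L$, and let $\|w\|$ be its maximum modulus on $[-R,R]$. Bernstein's inequality states that $|w'(y)|\le L\|w\|/\sqrt{R^2-y^2}$. Hence $w$ varies by at most $2Lb\|w\|/R=\|w\|/(2b)$ on $[0,b]$. It follows that $\|w\|\le2\max_{[b,R]}|w|$, and so

$$|w(1)-w(b)|\le b^{-1}\max_{[b,R]}|w|.$$

By separation, the functional $w\mapsto w(1)-w(b)$ lies in the convex hull of the functionals $w\mapsto\pm w(y)/b$ with $y\in[b,R]$. By Carathéodory's theorem, it equals $w\mapsto\sum_l\sigma_lw(y_l)$, with at most $L+1$ terms, $y_l\in[b,R]$, and $\sum_l|\sigma_l|\le1/b$.

Let $\nu_0$ put mass $1$ at $-1$, mass $1/b$ at $b$, and mass $|\sigma_l|/y_l$ at $y_l\operatorname{sgn}\sigma_l$. For every $w$ as above,

$$\int y\,w(y)\,d\nu_0=-w(1)+w(b)+\sum_l\sigma_lw(y_l)=0.$$

The total mass of $\nu_0$ lies in $[1,1+2/b]$. Furthermore,

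$$\int|y+1|\,d\nu_0\le\frac{b+1}b+\frac2b,\qquad\int\chi\,d\nu_0\ge1+\frac{b-2}b-\frac1b.$$

Normalizing $\nu_0$ proves the lemma. ∎

Given $J$, take $L=\lceil\log_2(10J)\rceil$ and $0<\theta\le1/R$. Under hypothesis $+$, draw $v\in\mathbb R^J$ with independent coordinates from $\nu$. Under hypothesis $-$, use the reflection of $\nu$.

**Lemma 4 (Indistinguishability).** *Suppose that the data are generated in two steps.*

1. *A list of indices in $\{1,\dots,J\}$ is drawn together with side information, independently of $v$. The number of occurrences of each index is binomial with mean at most $1/(192b^4\theta^2L)$.*
2. *Each occurrence of $j$ independently produces an outcome with law $(1+\theta v_j\varphi)q$. The distribution $q$ and the function $\varphi$ are determined by step 1 and satisfy $q\varphi=0$ and $|\varphi|\le1$.*

*Then the laws of the data under the two hypotheses are within total variation distance $1/10$.*

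*Proof.* Condition on step 1, and let $n_j$ count the occurrences of $j$. The blocks of outcomes for different indices are independent, so the total variation distance is at most the sum of the distances $\mathrm{TV}_j$ for the blocks.

Relative to the product of the base laws $q$, block $j$ has density

$$\sum_{A\subseteq\{1,\dots,n_j\}}(\pm\theta)^{|A|}\Big(\int y^{|A|}d\nu\Big)\prod_{l\in A}\varphi_l.$$

The products are orthogonal and have $L^2$ norm at most $1$. The terms with $|A|\le L$ agree under the two hypotheses. Hence

$$\mathrm{TV}_j^2\le\sum_{k>L}\binom{n_j}k(\theta R)^{2k}.$$

For a binomial variable, $\mathbb E\binom{n_j}k\le(\mathbb En_j)^k/k!\le(3\,\mathbb En_j/k)^k$. Our assumption says that $\theta^2R^2\,\mathbb En_j\le L/12$. Therefore $\mathbb E\,\mathrm{TV}_j^2\le\sum_{k>L}4^{-k}\le4^{-L}$. Summing over $j$ bounds the distance by $J2^{-L}\le1/10$. ∎

Call $v\in[-R,R]^J$ *typical* if the empirical distribution of its coordinates is within $1/(bH)$ of $\nu$ in $W_1$. Under hypothesis $+$, the expected distance is at most $R/\sqrt J$, as one sees by integrating the standard deviation of the empirical distribution function. Since $R=O(b^2\ln J)$, the vector is typical with probability at least $19/20$ for all large $J$. Every typical vector satisfies

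$$\operatorname{avg}_j|v_j+1|\le1+\frac4b,\qquad\operatorname{avg}_j\chi(v_j)\ge2-\frac8b.\tag{11}$$

## Appendix C: Proof of Theorem 4

*Reduction to testing.* We will construct chains $M_v$ with common $\mathcal S$, $r$, and $\mu$, and regard them as simulators through the identity map. We will also construct simulators $f_+$ and $f_-$ such that, for all typical $v$ and $v'$,

$$\operatorname{dist}(M_v,f_+)\le(1+5/b)D_0,\qquad \operatorname{dist}(M_{-v},f_-)\le(1+5/b)D_0,\tag{12}$$

$$\operatorname{dist}(M_v,M_{-v'})\ge(1-4/b)\,\Gamma D_0.\tag{13}$$

The scale $D_0$ will be proportional to $\theta$, and we choose $\theta$ so that $D_0=b\epsilon$.

If $C<\Gamma/2$, fix $b$ so large that $2C(1+5/b)+2/b<(1-4/b)\Gamma$. By the triangle inequality, no simulator is then an acceptable output for both $M_v$ and $M_{-v'}$.

If $C<\Gamma-1$, fix $b$ so large that $(C+1)(1+5/b)+1/b<(1-4/b)\Gamma$. Then

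$$\operatorname{dist}(M_v,f_-)\ge\operatorname{dist}(M_v,M_{-v})-\operatorname{dist}(M_{-v},f_-)>C(1+5/b)D_0+\epsilon.$$

So $f_-$ is unacceptable for $M_v$. Likewise, $f_+$ is unacceptable for $M_{-v}$.

A successful refiner in the first case, or selector in the second, thus yields a test of $+$ against $-$ with each error probability at most $1/4+1/20$. Such a test requires total variation distance at least $2/5$, and so cannot exist when Lemma 4 applies.

*Part 1.* Consider chains of the following type. A state consists of a label and a reward $o\in\{0,1\}$, and each label has a bias $p\in[0,1]$. The next label is drawn from a fixed distribution. Independently, the next reward is Bernoulli with the bias of the current label.

Take two such chains, in which the bias of a fresh label has law $\beta$ and $\beta'$, respectively. The distance between states with rewards $o,o'$ and biases $p,p'$ is

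$$d=|o-o'|+\gamma|p-p'|+\gamma^2H\,W_1(\beta,\beta').\tag{14}$$

Indeed, this cost is additive and both transition laws are products. Its transport value is therefore $|p-p'|+(\gamma+\gamma^2H)W_1(\beta,\beta')$, which shows that (14) solves (3).

Let $J=\lfloor S/4\rfloor$ and $p(y,\sigma)=\frac12+\frac\sigma4(1+\theta y)$. The labels of $M_v$ are $(j,\sigma)\in\{1,\dots,J\}\times\{\pm1\}$, drawn uniformly, with biases $p(v_j,\sigma)$. The biases for $\sigma=\pm1$ average to $1/2$, so the uniform distribution is stationary for every $v$.

The simulator $f_+$ has labels $(y,\sigma)$, with $y\sim\nu$ and an independent uniform $\sigma$, and biases $p(y,\sigma)$. It maps $(j,\sigma,o)$ to $(-1,\sigma,o)$. The simulator $f_-$ uses the reflection of $\nu$ and maps to $(+1,\sigma,o)$. Each has at most $4(L+3)\le S$ states.

Put $D_0=\gamma\theta/4$. By (14) and typicality,

$$\operatorname{dist}(M_v,f_+)\le D_0\Big(\operatorname{avg}_j|v_j+1|+\frac{\gamma H}{bH}\Big)\le(1+5/b)D_0.$$

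The other half of (12) is symmetric.

Now let $\beta$ and $\beta'$ be the bias laws of $M_v$ and $M_{-v'}$. The average of $|p-p'|$ over matching labels is at least $W_1(\beta,\beta')$. Hence (14) gives $\operatorname{dist}(M_v,M_{-v'})\ge\gamma H\,W_1(\beta,\beta')$. The function

$$p\mapsto\frac\theta4\,\chi\Big(\frac{4|p-1/2|-1}{\theta}\Big)$$

is 1-Lipschitz and equals $\theta\chi(y)/4$ at $p(y,\sigma)$. Since $\chi$ is odd, (11) gives $W_1(\beta,\beta')\ge\frac\theta4(4-16/b)$. This proves (13) with $\Gamma=4H$.

In a logged transition, only the next reward depends on $v$. Its likelihood ratio against $v=0$ is $1+\theta v_j\varphi$, where $\varphi\in\{1/3,-1\}$ has mean zero. Each index occurs a binomial number of times, with mean $n/J$. Lemma 4 therefore forces $n>J/(192b^4\theta^2L)$. Here $\theta=4b\epsilon/\gamma$, and $\theta R\le1$ by the assumption on $\epsilon$. This proves part 1.

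*Part 2.* Let $Q=2^\ell$ be the largest power of two with $3Q\le S$. Write $z\in\{0,1\}^\ell$ as $(z^-,z_\ell)$. Index the coordinates of $v$ by the pairs $(i,z^-)$ with $1\le i\le Q/2$, so that $J=Q^2/4$. The chain $M_v$ cycles through three classes of states.

- A *source* $(i,\sigma)$, with $\sigma=\pm1$, has reward $(1+\sigma)/2$. It moves to the word $z$ with probability $\big(1+\theta\sigma(-1)^{z_\ell}v_{i,z^-}\big)/Q$.
- A *word* $z$ has reward $0$. It draws $l$ uniformly from $\{1,\dots,\ell\}$ and moves to the level $2(l-1)+z_l$.
- A *level* $a\in\{0,\dots,2\ell-1\}$ has reward $a/(2\ell)$. It moves to a uniform source.

There are $2Q+2\ell\le S$ states. Let $\mu$ give mass $1/3$ to each class and be uniform within it. The perturbations cancel over $\sigma$, so $\mu$ is stationary for every $v$.

Compare any two chains $M_v$ and $M_{v''}$. Let $\Delta$ be the transport distance under $d$ between their uniform distributions on sources. Applying (3) to each class in turn gives

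$$\begin{aligned}d(a,a')&=|a-a'|/(2\ell)+\gamma\Delta,\\ d(z,z')&=\gamma\|z-z'\|_1/(2\ell^2)+\gamma^2\Delta,\\ d(s,s')&=h(s,s')+\gamma^3\Delta.\end{aligned}$$

The second line uses the monotone coupling on the real line. In the third line, $s=(i,\sigma)$ and $s'=(i',\sigma')$ are sources, and

$$h(s,s')=\mathbf 1\{\sigma\ne\sigma'\}+\zeta\,W(P_s,P_{s'};\|\cdot\|_1),\qquad\zeta=\frac{\gamma^2}{2\ell^2}.$$

Let $\omega$ be the transport distance under $h$ between the uniform distributions on sources, and let $\bar h=\operatorname{avg}_sh(s,s)$. Then $\omega\le\bar h$ and $\Delta=\omega/(1-\gamma^3)$. Consequently,

$$\frac{H\omega}3\le\operatorname{dist}(M_v,M_{v''})=\frac{\bar h+\gamma H\omega}3\le\frac{H\bar h}3.\tag{15}$$

If $\sigma=\sigma'$, all excess mass can be moved by changing only $z_\ell$. The transport cost then equals the total variation distance, and

$$h(s,s')=\frac{\zeta\theta}2\operatorname{avg}_{z^-}|v_{i,z^-}-v''_{i',z^-}|.\tag{16}$$

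The right side is at most $1$, so it is also a lower bound on $h$ when $\sigma\ne\sigma'$. Using $|y-y'|\ge\chi(y)-\chi(y')$ and integrating against any coupling, we obtain

$$\omega\ge\frac{\zeta\theta}2\big(\operatorname{avg}_j\chi(v_j)-\operatorname{avg}_j\chi(v''_j)\big).\tag{17}$$

Take $f_+=M_{-\mathbf 1}$, $f_-=M_{\mathbf 1}$, and $D_0=H\zeta\theta/6$. Then (11), (15), and (16) give (12). With $v''=-v'$, (11), (15), and (17) give (13) with $\Gamma=4$.

Only transitions from sources depend on $v$. In such a transition, the index $(i,z^-)$ is uniform, and the sign $\sigma(-1)^{z_\ell}$ has mean $\theta v_{i,z^-}$. Each index occurs a binomial number of times, with mean $n/(3J)$. Lemma 4 forces $n>3J/(192b^4\theta^2L)$. Here $\theta=12b\epsilon\ell^2/(H\gamma^2)$, and $\theta R\le1$ because $\epsilon\le c/\ln^3S$. This proves part 2.

*Part 3.* Take the two chains of the type in (14) that have one label and bias $\frac12\pm\theta$, where $\theta=5\epsilon/(\gamma H)\le1/4$. Let them form the library, and let either one be real, so that $D_*=0$. Both states have stationary mass at least $1/4$. An acceptable output is therefore within $4\epsilon$ of the real chain at each state. By (14), corresponding states of the two chains are at distance $2\theta\gamma H=10\epsilon$. The output thus distinguishes coins of bias $\frac12\pm\theta$, which takes $\Omega(\theta^{-2})$ samples. ∎

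## Appendix D: Proofs of Theorems 5 and 6

*Proof of Theorem 5.* Fix a pair $\{i,j\}$. At a state $s$, consider the triples $(a,a_i,a_j)$ with $(a,a_i)\in\mathcal R_i(s)$ and $(a,a_j)\in\mathcal R_j(s)$. Choose a triple maximizing $\delta((f_i(s),a_i),(f_j(s),a_j))$, and play $a$. Every action of either simulator occurs in some triple, so this maximum is at least $d(f_i(s),f_j(s))$.

Define $g_{ij}^s$ and $\rho_{ij}$ as in (4), using the rewards and transitions of the three chosen actions. Then (5) still holds, and the proof of (6) gives

$$\mathbb E[\rho_{ij}\mid s]\le e_i(s)+\gamma\,\mathbb E[e_i(s')\mid s].$$

Run episodes of length $T=\lceil H\ln(2H/\epsilon)\rceil$, and let $Y_{ij}=\sum_{t<T}\gamma^t\rho_{ij}(s_t,s_{t+1})$. We have $|Y_{ij}|\le H^2$. Summing the two inequalities, the first of which telescopes, gives

$$\mathbb EY_{ij}+\mathbb EY_{ji}\ge\operatorname{dist}(f_i,f_j)-\epsilon/2,\qquad\mathbb EY_{ij}\le(1+\gamma)H\bar D_i.$$

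With $O(H^4\epsilon^{-2}\ln(m/\alpha))$ episodes per pair, all these means are estimated within $\epsilon/8$ with probability at least $1-\alpha$. Select the $i$ whose largest estimate over $j$ is least. If $j$ minimizes $\bar D_j$, the argument of Theorem 2 gives $\operatorname{dist}(f_{\hat\imath},f_j)\le2(1+\gamma)H\bar D_j+\epsilon$. Adding $D(f_j)\le\bar D_j$ proves the upper bound.

For the converse, use the chains of Appendix C, part 1, started from stationarity. There $\bar D_i=D(f_i)$. Each observed state has a fresh uniform label, whether or not it begins an episode. Any interaction with $n$ observed states can therefore be simulated from $n$ independent pairs of a label and its next reward, together with fair coins for the initial rewards. Lemma 4 applies as before. ∎

*Proof of Theorem 6.* Build states $(k,s)$ for $0\le k\le T$. Let layer $0$ be absorbing with reward $0$, and put $u_k(s,x)=d((k,s),x)$. For $k\ge1$, the state $(k,s)$ has the actions and rewards of $s$.

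To define its transition under $a$, use $K_0=\lfloor K/T\rfloor$ fresh samples $s'_t\sim P_{s,a}$. Keep one weight for each library state-action pair $j$, initially $1$. In round $t$, apply Lemma 1 with these weights, the distributions $P_j$, and the cost $u_{k-1}$, obtaining $p_t$ and $(\psi_j)$. Update the weights as in Lemma 2, with

$$G_t(j)=p_t\psi_j-\psi_j(s_t'),\qquad\lambda=\epsilon/(8H^3).$$

Let $\bar p$ be the average of the $p_t$, and use it as the transition law into layer $k-1$.

Lemma 1 verifies the hypotheses of Lemma 2 with $V_j=H^2$. It also gives $\mathbb E_tG_t(j)\ge W(p_t,P_j;u_{k-1})-W(P_{s,a},P_j;u_{k-1})$. Use Lemma 2, convexity, and a union bound over $(k,s,a)$. With probability at least $1-\alpha$, for all $k,s,a$, and $j$,

$$W(\bar p,P_j;u_{k-1})\le W(P_{s,a},P_j;u_{k-1})+\frac{\epsilon}{2H}.$$

The Hausdorff expression in (2) is monotone and commutes with adding constants. Hence

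$$\max(u_k-d)\le\gamma\max(u_{k-1}-d)+\frac\epsilon{2H}.$$

It follows that $u_T\le d+\gamma^TH+\epsilon/2\le d+\epsilon$, which is (8) for $\tilde f(s)=(T,s)$. By the triangle inequality, $D(\tilde f)\le2D_*+\epsilon$, and the candidate nearest to $\tilde f$ has $D\le3D_*+2\epsilon$.

For the converse, use the chains of Appendix C, part 2. With $K$ samples per state, each index $(i,z^-)$ occurs a $\mathrm{Binomial}(2K,2/Q)$ number of times. Lemma 4 forces $4K/Q>1/(192b^4\theta^2L)$, which is the stated bound. ∎
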